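# Non-asymptotic selection of the number of blocks in β-models with unknown block memberships

Claude

*Autonomous unpublished manuscript*

**Abstract**

β-models with block constraints pool nodes with equal propensities, but the blocks are rarely known. We determine how well their number can be selected. Suppose that the propensities of $N$ nodes lie in an interval of fixed length and the expected degrees are of order $\lambda$. We show that the smallest detectable root mean square distance from the $K$-block model is of order
$$\min\left\{\frac{N^{-1/(4K)}}{\sqrt{\lambda\,\min\{K,\log N\}}},\ \frac1K\right\},$$
uniformly over $1\le K\le N/2$ and $0<\lambda\le N$. A single selection rule attains this rate for all $K$. By contrast, when $\lambda/\log N\to\infty$, every criterion that penalizes the maximized likelihood by a function of the number of blocks either overfits or loses a factor $N^{1/8}$ in resolving three blocks.

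Keywords: β-model, random graph, order selection, minimax separation rate, Bayesian Information Criterion

## 1. Introduction

The β-model (Chatterjee et al., 2011) joins nodes $i$ and $j$ independently with probability $\mathrm{logit}^{-1}(\beta_i+\beta_j)$. Since it spends one parameter on every node, it is attractive to pool nodes into a few blocks of equal propensity, such as ordinary population members and potential superspreaders. Eli and Schweinberger (2024) study model selection for such constrained β-models. They question the penalty of the Bayesian Information Criterion (BIC) and prove a non-asymptotic guarantee for choosing between two given parameter vectors. In their analysis of the Enron network, however, the blocks are not given. They are obtained by cutting the observed degrees at a quantile, and blocks obtained in this way differ in degree even when all propensities are equal. This raises a prior question: how many distinct propensities does a network have, and how different must they be before one can tell?

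Existing tests for the β-model do not answer it. Mukherjee et al. (2018) find detection thresholds for sparse departures from a homogeneous graph, Chen et al. (2021) select nodes that depart from a common baseline, and Yan et al. (2023) test the homogeneity of a specified set of nodes. Hoshino (2022) estimates latent groups of propensities in a related model by binary segmentation. Classifying individual nodes requires gaps at least of the order of the standard error $\lambda^{-1/2}$ of a single propensity, where $\lambda$ is the order of the expected degrees. We show that a fixed number of blocks can be counted at polynomially smaller gaps.

The closest results concern independent samples from mixtures with a known kernel. Heinrich and Kahn (2018) and Wu and Yang (2020) obtain optimal rates for estimating finite mixing distributions. Vinayak et al. (2019) and Kania et al. (2025) study estimation and goodness of fit for binomial mixtures with $t$ trials, where the rate $(t\log n)^{-1/2}$ arises. Gassiat and Naulet (2026) consider the order of a Gaussian mixture with $K$ atoms, weights at least $p_{\min}$ and gaps at least $\Delta$. They identify the optimal error exponent $np_{\min}^2(\sqrt K\Delta)^{4K-4}$ up to a factor $e^{O(K)}$.

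These results suggest the form of our rate, but they do not apply to networks. The propensities are fixed, the degrees are dependent, and the law of each degree depends on the whole unknown parameter vector. We obtain matching upper and lower bounds in this setting, with no minimal block size, no minimal gap and no restriction on sparsity. The constants do not depend on the number of blocks. The lower bound rests on an inequality for general exchangeable random graphs, which reduces the comparison of two graphs to the comparison of two rows. We also show that, with unknown blocks, no penalty on the number of blocks makes the maximized likelihood rate optimal.

## 2. Main results

Consider a β-model with $N\ge4$ nodes, edge indicators $Y_{i,j}$ with $Y_{i,i}=0$, and degrees $d_i$. Write $\sigma=\mathrm{logit}^{-1}$. Fix $L>0$, let $b\le0$, and put
$$B=[b-L,\,b+L]^N,\qquad \lambda=Ne^{2b}.$$
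Expected degrees are of order $\lambda$ on $B$. We treat $b$ as known. It is needed only up to an additive constant, which can be absorbed into $L$.

Let $K(\beta)$ be the number of distinct coordinates of $\beta$ and let $B_K=\{\beta\in B:K(\beta)\le K\}$. Define
$$\Delta_K(\beta)=\min_{\gamma\in B_K}\frac{\|\beta-\gamma\|_2}{\sqrt N},\qquad \epsilon_K=\frac{N^{-1/(4K)}}{\sqrt{\lambda\min\{K,\log N\}}}.$$
Elementary calculations show that $\Delta_K(\beta)\le L/K$, and that $\epsilon_{K'}\le2\epsilon_K$ for $K'\le K$.

**Theorem 1.** *Let $\alpha\in(0,1)$. There is a constant $C$, depending only on $L$ and $\alpha$, such that the randomized rule $\widehat K$ defined below satisfies, for all $N\ge4$, $b\le0$ and $\beta\in B$,*
$$\mathrm{pr}_\beta\left\{\widehat K\le K(\beta)\ \text{ and }\ \Delta_{\widehat K}(\beta)\le C\,\epsilon_{\widehat K}\right\}\ge1-\alpha .$$

Thus the test that rejects $B_K$ when $\widehat K>K$ has level $\alpha$, and it has power at least $1-\alpha$ whenever $\Delta_K(\beta)>2C\epsilon_K$. The next result shows that $\min\{\epsilon_K,1/K\}$ is the optimal separation.

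**Theorem 2.** *Let $\alpha\in(0,1)$. There is a constant $c>0$, depending only on $L$ and $\alpha$, such that for all $N\ge4$, $b\le0$ and $1\le K\le N/2$, every test $\varphi$ satisfies*
$$\sup_{\beta\in B_K}E_\beta\,\varphi\ +\sup_{\beta\in B:\ \Delta_K(\beta)\ge c\min\{\epsilon_K,\,1/K\}}E_\beta(1-\varphi)\ \ge\ 1-\alpha .$$

To compare with information criteria, let $\ell$ be the loglikelihood and $\hat\ell_K=\max_{B_K}\ell$. Let $\widetilde K$ maximize $2\hat\ell_K-\mathrm{pen}(K)$ over $1\le K\le N$, where the penalty is an arbitrary nonrandom function of $K$, $N$ and $\lambda$. Let $\beta^*\in B_2$ have $\lceil3N/4\rceil$ coordinates equal to $b$ and the others equal to $b+L$.

**Theorem 3.** *Let $N\to\infty$ with $\lambda/\log N\to\infty$. If $\liminf\mathrm{pr}_{\beta^*}\{\widetilde K\le2\}>0$, then $\mathrm{pr}_\beta\{\widetilde K\ge3\}\to0$ along every sequence with $\max_i|\beta_i-b|=o(\lambda^{-1/2})$.*

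We now define $\widehat K$. It is the smallest $K\le N$ accepted by the following tests, or $N$ if none is accepted. The constants $C_0$, $c_0\le1$, $R$ and $N_0$ depend only on $L$ and $\alpha$ and are fixed in Section 4. For $N<N_0$ we put $\widehat K=1$.

For $K=1$ we use the degree variance, as in Snijders (1981). With $\bar d$ the mean degree, we accept if
$$W=\sum_i\{(d_i-\bar d)^2-d_i\}+\frac{N\bar d^{\,2}}{N-1}\ \le\ C_0\lambda\sqrt N .$$

For $K\ge2$ we start from a classical observation (Lindsay, 1989; Dacunha-Castelle and Gassiat, 1997): a distribution has at most $K$ atoms if and only if some polynomial $\prod_{l\le K}(x-a_l)^2$ has mean zero under it. To estimate such products, we split each degree into independent pieces with nearly equal means.

Put $k_0=\lfloor c_0\log N\rfloor$, $k=\min\{K,k_0\}$ and $q=4k$. Let $J_0$ consist of the first $n_0$ nodes, where $n_0\ge N^{3/5}$ is the smallest integer such that $q$ divides $N-n_0$. Let $J$ be the set of remaining nodes. Sort $J$ by the number of neighbors in $J_0$ and cut the sorted list into consecutive groups of size $q$. Independently for each group, assign its members to sets $J_1,\dots,J_q$ by a uniformly random bijection. Define
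$$X_{i,s}=\sqrt{\frac q\lambda}\sum_{j\in J_s}Y_{i,j},\qquad \theta_i=\frac1{\sqrt{q\lambda}}\sum_{j\in J}\sigma(\beta_i+\beta_j).$$
Each $X_{i,s}$ estimates $\theta_i$, which is a strictly increasing function of $\beta_i$ and lies in $[0,M]$ with $M=e^{2L}\sqrt{\lambda/q}$.

Let $Z_i$ be the average of the $X_{i,s}$, truncated at $M$. The average is over $2k<s\le q$ if $i\in J$, and over $1\le s\le q$ if $i\in J_0$. For $i\in J$ and $a\in\mathbb R^k$, put
$$F_i(a)=\prod_{l=1}^k\frac{(X_{i,2l-1}-a_l)(X_{i,2l}-a_l)}{1+(Z_i-a_l)^2}.$$
The denominators prevent noise from distant blocks from masking small differences between nearby ones.

If $K\le k_0$, let $S(a)=\sum_{i\in J}F_i(a)$ and $\eta=N^{-1/2}$. If $K>k_0$, we localize. Cover $[0,M]$ by the cells $[m,m+1)$, $m=0,\dots,\lfloor M\rfloor$. For $a\in\mathbb R^K$, call a cell $I$ *crowded* if more than $k$ coordinates of $a$ lie within distance $R$ of $I$. Let $a^I\in\mathbb R^k$ list the $k$ coordinates nearest to $I$, with ties broken by index, and put
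$$S(a)=\sum_{I\text{ not crowded}}\ \sum_{i\in J:\ Z_i\in I}F_i(a^I),\qquad\eta=N^{-1/4}.$$
In both cases we accept $K$ if some $a\in\mathbb R^K$ satisfies
$$\max_{i\le N}\ \min_{l\le K}|Z_i-a_l|\le\log N\qquad\text{and}\qquad S(a)\le C_0^kN\eta.\tag{1}$$

The rule is designed to identify the optimal rate. We have not optimized its constants and make no claim about computing time when $K$ grows. Since $L$ is fixed, the results allow arbitrary sparsity but not unbounded ratios between expected degrees.

## 3. Examples

### 3.1. A sharp beta-min condition

Fix $K\ge2$. Suppose that $\beta$ has exactly $K$ blocks, each with at least $N/(2K)$ nodes, and that their propensities differ by at least $\delta$. Then $\Delta_{K-1}(\beta)\ge\delta/\sqrt{8K}$. By Theorem 1, $\widehat K=K$ with probability at least $1-\alpha$ once
$$\delta\ \ge\ C(K,L,\alpha)\ \lambda^{-1/2}N^{-1/(4K-4)}.$$
This order is necessary. Apply Proposition 4 and Lemma 5 below with $k=K-1$ and with $G_1$ uniform on $K$ points of spacing $\delta$ centered at $b$. If $\delta\to0$ and $\delta=o(\lambda^{-1/2}N^{-1/(4K-4)})$, the resulting graph is asymptotically indistinguishable from a mixture of graphs with at most $K-1$ blocks.

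For three equal blocks with propensities $b-\delta$, $b$ and $b+\delta$, the critical gap is therefore $\lambda^{-1/2}N^{-1/8}$. By Theorem 3, a penalized likelihood criterion that does not overfit $\beta^*$ misses all gaps $o(\lambda^{-1/2})$. The proof also shows that penalties of order $K\log N$, including that of the BIC, overfit $\beta^*$ with probability tending to one.

### 3.2. Very sparse graphs and many blocks

For fixed $K$, we have $\epsilon_K\to0$ if and only if $N\lambda^{2K}\to\infty$, which is the threshold for the appearance of nodes of degree $2K$. Blocks can thus be counted in graphs in which almost all nodes are isolated.

For $K\ge\log N$, the quantity $\epsilon_K$ levels off at the order $(\lambda\log N)^{-1/2}$. If the propensities are equally spaced over $[b-L,b+L]$, Theorem 1 certifies at least $c\sqrt{\lambda\log N}$ blocks. When $K$ exceeds this order, Theorem 2 shows that $B_K$ cannot be separated even from alternatives at a distance of the largest possible order $1/K$.

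## 4. Appendix

Throughout, $c$ and $C$ are positive constants that depend only on $L$ and $\alpha$ and may change from line to line. We repeatedly use
$$c\lambda/N\le\sigma'(x)\le\sigma(x)\le e^{2L}\lambda/N\qquad\text{for }|x-2b|\le2L.\tag{2}$$

We begin with four auxiliary results. Let $w$ be a symmetric measurable function with values in $(0,1)$. In our application, $w(x,y)=\sigma(x+y)$ on $[b-L,b+L]^2$. Let $Q_G$ be the law of the graph on $N$ nodes obtained by drawing $u_1,\dots,u_N$ independently from $G$ and joining $i$ and $j$ with probability $w(u_i,u_j)$. For a fixed $v=(v_1,\dots,v_{2N-1})$, let $P_G^v$ be the law of a single row, obtained by drawing $u$ from $G$ and then independent Bernoulli variables with means $w(u,v_j)$.

The first result shows that the rows of a graph can be treated as independent at the cost of a constant. Its pigeonhole step resembles that of the pinning lemma (Montanari, 2008).

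**Proposition 4.** *If $\chi^2(P^v_{G_0}\,\|\,P^v_{G_1})\le\kappa$ for all $v$, then the total variation distance between $Q_{G_0}$ and $Q_{G_1}$ is at most $\sqrt{6N\kappa}$.*

*Proof.* For $0<t<1$, let $G_t=(1-t)G_0+tG_1$ and $s=d(G_1-G_0)/dG_t$. Generate a graph $Y$ on $n$ nodes from $G_t$. Its score with respect to $t$ is $E\{\sum_is(u_i)\mid Y\}$. Its Fisher information $I_n(t)$ is nondecreasing in $n$, because deleting a node is a function of the data. Put
$$\zeta_i=E\{s(u_i)\mid Y,\ (u_l)_{l\ne i}\},\qquad e_n=E\zeta_i^2 .$$
By Jensen's inequality, $I_n(t)\le E(\sum_i\zeta_i)^2$.

Let $\zeta_i^{(j)}$ be defined like $\zeta_i$ after deleting node $j$ and $u_j$. It is a conditional expectation of $\zeta_i$, so $E(\zeta_i-\zeta_i^{(j)})^2=e_n-e_{n-1}$. Let $\mathcal G_i$ be generated by $(u_l)_{l\ne i}$ and the edges not incident to $i$. Since $u_i$ is independent of $\mathcal G_i$, both $\zeta_i$ and $\zeta_i^{(j)}$ have conditional mean zero given $\mathcal G_i$, whereas $\zeta_j^{(i)}$ is $\mathcal G_i$-measurable. The same holds with $i$ and $j$ exchanged. Hence, for $i\ne j$,
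$$E\zeta_i\zeta_j=E\big(\zeta_i-\zeta_i^{(j)}\big)\big(\zeta_j-\zeta_j^{(i)}\big)\le e_n-e_{n-1}.$$
Some $n\in\{N+1,\dots,2N\}$ satisfies $e_n-e_{n-1}\le e_{2N}/N$. For this $n$,
$$I_N(t)\le I_n(t)\le ne_n+n^2(e_n-e_{n-1})\le6Ne_{2N}.$$
Given $(u_l)_{l\ne i}=v$, the variable $\zeta_i$ depends only on row $i$. For $n=2N$ it equals $(P^v_{G_1}-P^v_{G_0})/P^v_{G_t}$ evaluated at that row. Since $P^v_{G_t}\ge tP^v_{G_1}$, we get $e_{2N}\le\kappa/t$. The total variation distance is at most $\frac12\int_0^1\sqrt{I_N(t)}\,dt\le\sqrt{6N\kappa}$. □

The next result matches moments by Gauss quadrature, following Wu and Yang (2020).

**Lemma 5.** *There is a constant $C_*=C_*(L)$ with the following property. Let $1\le k\le N$, $0<t\le1$ and $C_*\lambda t^2\le k$. Let $G_1$ be a distribution with mean $x$ on $[x-t,x+t]\subset[b-L,b+L]$. Then some distribution $G_0$ on $[x-t,x+t]$ with at most $k$ atoms satisfies*
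$$\chi^2(P^v_{G_0}\,\|\,P^v_{G_1})\le(C_*\lambda t^2/k)^{2k}\qquad\text{for all }v\in[b-L,b+L]^{2N-1}.$$

*Proof.* Let $p_j=\sigma(x+v_j)$ and let $P$ be the corresponding product law. With $z=e^{u-x}-1$, the row law at $u$ has density $f_z(y)=\prod_j(1+z)^{y_j}/(1+p_jz)$ with respect to $P$. For complex $z$ with $|z|\le r=\frac12e^{-2L}\sqrt{k/\lambda}$, (2) gives $p_j|z|\le1/2$. Therefore
$$E_P|f_z|^2=\prod_j\left(1+\frac{p_j(1-p_j)|z|^2}{|1+p_jz|^2}\right)\le e^{2k}.$$
By Cauchy's estimate, the $m$th Taylor coefficient of $z\mapsto f_z$ has $L^2(P)$ norm at most $e^kr^{-m}$.

Gauss quadrature provides a distribution $G_0$ on $[x-t,x+t]$ with at most $k$ atoms under which $z$ has the same first $2k-1$ moments as under $G_1$. It does not depend on $v$. On this interval, $|z|\le2t\le r/2$ if $C_*$ is large. Consequently,
$$\big\|(P^v_{G_0}-P^v_{G_1})/P\big\|_{L^2(P)}\le4e^k(2t/r)^{2k}.$$
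The function $\log f_z(y)$ vanishes at $u=x$, and its second derivative in $u$ is at least $-2e^{2L}\lambda$. As $G_1$ has mean $x$, Jensen's inequality gives $P^v_{G_1}/P\ge\exp(-e^{2L}\lambda t^2)\ge e^{-k}$. The divergence is thus at most $16e^{3k}(2t/r)^{4k}$, which has the required form. □

**Lemma 6.** *Suppose that the edges are independent and that $T_i$ is a function of the edges incident to $i$, with values in a Hilbert space. Then*
$$E\Big\|\sum_i(T_i-ET_i)\Big\|^2\le2\sum_iE\|T_i-ET_i\|^2.$$

*Proof.* Expand each $T_i$ in the orthonormal basis of products of standardized edge indicators. A nonempty product occurs in at most two of the expansions. □

The last auxiliary result is a real version of the Boutroux–Cartan lemma. For $a\in\mathbb R^K$, let $r_1(x)\le\dots\le r_K(x)$ be the ordered distances $|x-a_l|$, and put $r_{K+1}=\infty$.

**Lemma 7.** *Let $h>0$ and $U=\{x:r_j(x)<jh\text{ for some }j\le K\}$. There is a set $A$ of at most $K$ points such that $\mathrm{dist}(x,A)\le2h$ on $U$ and $\mathrm{dist}(x,A)\le r_1(x)+2h$ on $\mathbb R$.*

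*Proof.* Every $x\in U$ lies in an open interval $I_x$ whose length is at most $2h$ times the number of coordinates of $a$ that it contains. Consider a component of $\bigcup_xI_x$ containing $m$ coordinates. Any compact subinterval of it is covered by finitely many $I_x$ from the component, with no point covered more than twice. Hence the component has length at most $4hm$ and is covered by $m$ closed intervals of length $4h$. Let $A$ consist of the midpoints of these intervals, over all components. The last claim follows because every $a_l$ belongs to $U$. □

**Proof of Theorem 1.** If $N<N_0$, then $\epsilon_1\ge N_0^{-3/4}$ and $\Delta_1\le L$, so the claim is trivial. We may therefore assume that $N$ is large. Until $c_0$ is fixed in Step 5, no constant other than $R$ and $N_0$ depends on it.

*Step 1: the test of $K=1$.* Let $p_{i,j}=EY_{i,j}$ and $\mu_i=Ed_i$, let $\bar p$ and $\bar\mu$ be their averages over pairs and nodes, and put $V=\sum_i(\mu_i-\bar\mu)^2$. By (2), $|\mu_i-\mu_j|\ge c\lambda|\beta_i-\beta_j|$, so $V\ge cN\lambda^2\Delta_1^2$.

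Let $W^*$ be $W$ with $\bar\mu$ in place of $\bar d$. Since $\mathrm{var}\,\bar d\le C\lambda/N$, we have $E|W-W^*|\le C\lambda$. Moreover,
$$0\le V-EW^*=\sum_{i\ne j}(p_{i,j}-\bar p)^2\le C\lambda^2\Delta_1^2\le CV/N .$$
Up to an additive constant, $(d_i-\bar\mu)^2-d_i$ equals
$$2\sum_{j<l}(Y_{i,j}-p_{i,j})(Y_{i,l}-p_{i,l})+2\sum_j(\mu_i-\bar\mu-p_{i,j})(Y_{i,j}-p_{i,j}).$$
Lemma 6 therefore gives $\mathrm{var}\,W^*\le C(N\lambda^2+\lambda V)$. By the inequalities of Chebyshev and Markov, $|W-V|\le V/2+C\lambda\sqrt N$ with probability at least $1-\alpha/4$. Take $C_0\ge C$. On this event, $K=1$ is accepted if $K(\beta)=1$. Conversely, acceptance implies $V\le4C_0\lambda\sqrt N$, and hence $\Delta_1\le C\epsilon_1$.

*Step 2: the split is balanced.* Fix $2\le k\le k_0$ and put $\omega=N^{-1/4}$. Let $\mathcal F$ be generated by the edges between $J_0$ and $J$ and by the random bijections. We claim that, with probability $1-O(N^{-1/20}\log N)$,
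$$\max_{i\in J,\ 1\le s\le q}|E(X_{i,s}\mid\mathcal F)-\theta_i|\le\omega.\tag{3}$$

Let $\lambda_0=n_0\lambda/N$ and $\psi(x)=\sum_{i\in J_0}\sigma(\beta_i+x)$. For $j\in J$, let $D_j$ be the number of neighbors of $j$ in $J_0$, truncated at $e^{2L}\lambda_0$. Then $\psi'\ge c\lambda_0$ on $[b-L,b+L]$ and $E\{D_j-\psi(\beta_j)\}^2\le C\lambda_0$. If $\rho_\Gamma$ is the range of the $\beta_j$ in a group $\Gamma$, then
$$c\lambda_0\rho_\Gamma\le\Big(\max_{j\in\Gamma}D_j-\min_{j\in\Gamma}D_j\Big)+2\max_{j\in\Gamma}|D_j-\psi(\beta_j)|.$$
Because the list is sorted, the terms in parentheses sum to at most $e^{2L}\lambda_0$. Hence $E\sum_\Gamma\rho_\Gamma^2\le C(1+N/\lambda_0)\le CN/\lambda_0$.

Given the groups, $\sqrt{q/\lambda}\sum_{j\in J_s}\sigma(\beta_i+\beta_j)$ has mean $\theta_i$ and is a sum of independent terms, one for each group. Their squared ranges sum to at most $Cq\lambda N^{-2}\sum_\Gamma\rho_\Gamma^2$. This bound has expectation at most $Cq/n_0$, so it exceeds $N^{-11/20}$ with probability at most $CqN^{-1/20}$. When it does not, Hoeffding's inequality bounds the probability of a deviation larger than $\omega/2$ by $2\exp(-N^{1/20}/2)$. Omitting the term $j=i$ changes the sum by at most $C\sqrt{q/N}\le\omega/2$. A union bound over $i$ and $s$ proves the claim.

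From now on, probabilities and expectations concerning nodes in $J$ are conditional on $\mathcal F$, on the event (3). The edges within $J$ retain their law. For $i\in J$, the variables $X_{i,1},\dots,X_{i,2k},Z_i$ are independent, and $\mathrm{var}\,X_{i,s}\le C$.

Put $\xi_i=Z_i-\theta_i$. Before truncation, $Z_i$ is a constant multiple of $(q\lambda)^{-1/2}$ times a sum of independent indicators with mean at most $C\lambda$. Bernstein's inequality for $x\le M$, and the bound $|\xi_i|\le M$ for $x>M$, give
$$\mathrm{pr}\{|\xi_i|>\omega+x\}\le2e^{-ckx^2}\qquad(x>0).\tag{4}$$
The same bound holds unconditionally for $i\in J_0$. In particular, with probability $1-O(1/N)$,
$$\max_{i\le N}|\xi_i|\le\log N.\tag{5}$$
Let $\Xi_i=(1+|\xi_i|)^{2k}$. By (4), there is a constant $C_1$ such that
$$E\,\Xi_i^2\le Ee^{4k|\xi_i|}\le C^k,\qquad\mathrm{pr}\{|\xi_i|\le C_1\}\ge1/2.\tag{6}$$
Given $c_0$, we choose $R\ge1$ so that (4) yields $\mathrm{pr}\{|\xi_i|>R\}\le1/N$ when $k=k_0$.

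*Step 3: uniform concentration.* Let $\mathcal H$ be the Hilbert space of functions $g=g_0+f$, with $g_0\in\mathbb R$ and $f\in H^1(\mathbb R)$, normed by $\|g\|^2=2g_0^2+\int(f^2+f'^2)$. Point evaluations have norm at most one on $\mathcal H$, and hence on $\mathcal H^{\otimes k}$. The identity
$$\frac{(x-y)(x'-y)}{1+y^2}=1+\frac{xx'-1-(x+x')y}{1+y^2}$$
shows that this function of $y$ has norm at most $C(1+|x|)(1+|x'|)$. The norm is translation invariant, and $1+|X_{i,s}-Z_i|\le(1+|X_{i,s}-\theta_i|)(1+|\xi_i|)$. Therefore
$$\|F_i\|\le C^k\,\Xi_i\prod_{s\le2k}(1+|X_{i,s}-\theta_i|),$$
and independence and (6) give $E\|F_i\|^2\le C^k$.

When $K\le k_0$, regard $[0,M]$ as a single cell $I$ that is never crowded, with $a^I=a$. In both cases the number $\nu$ of cells satisfies $\sqrt{\nu N}\le CN\eta$. Let $S_I=\sum_{i\in J}F_i\,1\{Z_i\in I\}$. Lemma 6 and the Cauchy–Schwarz inequality give
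$$E\sum_I\|S_I-ES_I\|\le\Big(2\nu\sum_{i\in J}E\|F_i\|^2\Big)^{1/2}\le C^kN\eta.$$
After enlarging $C$, Markov's inequality shows that, with probability at least $1-\alpha2^{-k-1}$,
$$\sup_{a\in\mathbb R^K}|S(a)-ES(a)|\le\sum_I\|S_I-ES_I\|\le C^kN\eta.\tag{7}$$
The second inequality in (7) is the same event for all $K>k_0$. Consequently, with probability at least $1-\alpha$, the event of Step 1 holds and (3), (5) and (7) hold for all $K\ge2$. We show that the conclusion of the theorem holds on this event.

*Step 4: the true number of blocks is accepted.* For $a\in\mathbb R^k$, let
$$f_i(a)=E\{F_i(a)\mid Z_i\},\qquad\pi_i(a)=\prod_{l\le k}\min\{1,(\theta_i-a_l)^2\}.$$
The function $f_i$ is obtained from $F_i$ by replacing each $X_{i,s}$ with its mean, which is within $\omega$ of $\theta_i$. The ratio of $1+(Z_i-a_l)^2$ to $1+(\theta_i-a_l)^2$ lies between $(1+|\xi_i|)^{-2}$ and $(1+|\xi_i|)^2$. It follows that
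$$|f_i(a)|\le2^k\Xi_i,\qquad\text{and}\qquad|f_i(a)|\le9\omega^22^k\Xi_i\ \text{ if }\min_l|\theta_i-a_l|\le2\omega.\tag{8}$$
In the latter case, $\pi_i(a)\le4\omega^2$. Otherwise the $l$th numerator is at least $(\theta_i-a_l)^2/4$ for every $l$. Thus, for all $a$,
$$f_i(a)\ge8^{-k}\,\Xi_i^{-1}\pi_i(a)-13\,\omega^22^k\,\Xi_i.\tag{9}$$

Let $K=K(\beta)\ge2$, and let $a\in\mathbb R^K$ list the distinct values of the $\theta_i$. The first condition in (1) follows from (5). If $K\le k_0$, then (6) and (8) give $ES(a)\le C^k\sqrt N$.

If $K>k_0$, then $\theta_i$ is a coordinate of $a^I$ whenever $Z_i$ lies in an uncrowded cell $I$ and $|\xi_i|\le R$. By (6), (8) and the Cauchy–Schwarz inequality, the event $|\xi_i|>R$ contributes at most $C^kN^{-1/2}$ per node. So again $ES(a)\le C^k\sqrt N$.

By (7), the second condition in (1) holds once $C_0$ is large enough. This fixes $C_0$ and proves that $\widehat K\le K(\beta)$.

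*Step 5: acceptance implies closeness.* Suppose that $K\ge2$ and that $a$ satisfies (1). By (5), $r_1(\theta_i)\le2\log N$ for all $i$. Put
$$R'=R+C_1+1,\qquad J'=\{i\in J:r_{k+1}(\theta_i)>R'\},\qquad\Pi_i=\prod_{j\le k}\min\{1,r_j(\theta_i)^2\}.$$
If $i\in J'$ and $|\xi_i|\le C_1$, then the cell $I$ containing $Z_i$ is not crowded, and $\pi_i(a^I)\ge\Pi_i$. By (6) and (9), the mean function therefore satisfies $ES(a)\ge c^k\sum_{i\in J'}\Pi_i-C^k\sqrt N$ at every $a$. Together with (1) and (7), this gives
$$\sum_{i\in J'}\Pi_i\le C_2^kN\eta,\tag{10}$$
where $C_2\ge1$ depends on neither $c_0$ nor $R$. We now set $c_0=1/\{10\log(e^2C_2)\}$, so that $(e^2C_2)^k\le N^{1/10}$.

Let $h_0=e\sqrt{C_2}\,\eta^{1/(2k)}/k$. Then $kh_0\le1$ and $(k!\,h_0^k)^2\ge C_2^k\eta$. Apply Lemma 7 with $h=h_0$ if $K\le k_0$, and with $h=R'/k\ge h_0$ otherwise. If $i\in J$ and $\theta_i\notin U$, then $i\in J'$ and
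$$\Pi_i\ge\min\{1,r_1(\theta_i)^2\}\prod_{j=2}^k(jh_0)^2\ge\min\{1,r_1(\theta_i)^2\}\,\frac{C_2^k\eta}{h_0^2}.$$
Moreover, $\Pi_i=1$ when $r_1(\theta_i)>1$, so by (10) at most $N^{11/10}\eta$ of these nodes have $r_1(\theta_i)>1$. Using (10) once more and adding the nodes in $J_0$, we obtain
$$\sum_{i:\ \theta_i\notin U}r_1(\theta_i)^2\le Nh_0^2+4\,(n_0+N^{11/10}\eta)\log^2N\le2Nh^2.$$
To check the last inequality, note that for $K\le k_0$ the term in parentheses is $O(N^{3/5})$, while $Nh^2\ge N^{3/4}/\log^2N$. For $K>k_0$ it is $O(N^{17/20})$, while $Nh^2\ge N/\log^2N$.

Lemma 7 now gives $\sum_i\mathrm{dist}(\theta_i,A)^2\le12Nh^2$. The function $x\mapsto(q\lambda)^{-1/2}\sum_{j\in J}\sigma(x+\beta_j)$ maps $\beta_i$ to $\theta_i$ and has slope at least $c\sqrt{\lambda/k}$ on $[b-L,b+L]$. Projecting $A$ onto its range and taking preimages yields $\Delta_K^2\le Ckh^2/\lambda$.

For $K\le k_0$, we have $kh^2/\lambda=e^2C_2\epsilon_K^2$. For $K>k_0$, we have $kh^2/\lambda=R'^2/(k_0\lambda)$ and $\epsilon_K^2\ge e^{-1/(2c_0)}/(\lambda\log N)$. In both cases, $\Delta_K\le C\epsilon_K$. □

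**Proof of Theorem 2.** Let $k=\min\{K,\lceil\log N\rceil\}$ and $m=\lfloor K/k\rfloor$, so that $K/2\le mk\le K$. Put $t=c_1k\min\{\epsilon_K,1/K\}$ for a small constant $c_1\le\min\{1,L\}$. Then
$$mt\le c_1,\qquad\lambda t^2/k\le4c_1^2N^{-1/(2k)}.$$

Let $G_1$ be uniform on $[b-mt,b+mt]$. It is the average of $m$ uniform distributions on intervals of length $2t$. Apply Lemma 5 to each of them, and let $G_0$ be the average of the resulting distributions. Then $G_0$ has at most $K$ atoms. By the joint convexity of the $\chi^2$ divergence, Proposition 4 applies with $\kappa=(4C_*c_1^2)^{2k}/N$. For small $c_1$, the total variation distance between $Q_{G_0}$ and $Q_{G_1}$ is therefore at most $\alpha/2$.

A vector $\beta$ with independent coordinates from $G_0$ lies in $B_K$. Now draw the coordinates from $G_1$, and put $h=\alpha mt/(22K)$. If $\Delta_K(\beta)<h/2$, then $n\ge3N/4$ coordinates lie within $h$ of a set of $K$ points. Since $K\le N/2$, the number of pairs with $|\beta_i-\beta_j|\le2h$ is then at least
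$$\frac n2\Big(\frac nK-1\Big)\ge\frac{3N^2}{32K}.$$
The expected number of such pairs is at most $N^2h/(mt)$. By Markov's inequality, with probability at least $1-\alpha/2$,
$$\Delta_K(\beta)\ge h/2\ge(\alpha c_1/88)\min\{\epsilon_K,1/K\}.$$
Averaging the two error probabilities of $\varphi$ over the two priors completes the proof. □

**Proof of Theorem 3.** The argument uses the fraction $2/\pi$ of the variance that is explained by splitting a normal sample in two (Hartigan, 1978). We consider two cases.

- In case (i), the data are generated by $\beta$ with $\max_i|\beta_i-b|=o(\lambda^{-1/2})$, and $\gamma=(b,\dots,b)$.
- In case (ii), the data are generated by $\gamma=\beta^*$.

Put $g_i=d_i-E_\gamma d_i$ and $H=\{i:\gamma_i=b\}$. Let $v$ be the common value of $\mathrm{var}_\gamma\,d_i$ on $H$, which is of order $\lambda$. In both cases the variables $g_i/\sqrt v$ have bounded fourth moments, and they are asymptotically standard normal, uniformly over $i\in H$. With $\mathrm{sign}(0)=1$, Lemma 6 gives
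$$\sum_{i\in H}\frac{|g_i|}{\sqrt v}=|H|\sqrt{\frac2\pi}+o_p(N),\qquad\sum_{i\in H}\frac{g_i^2}v=|H|+o_p(N),\qquad\sum_{i\in H}\mathrm{sign}(g_i)=o_p(N).$$
By Taylor's theorem,
$$\ell(\gamma+u)-\ell(\gamma)=\langle g,u\rangle-\frac12\sum_{i<j}\sigma'(x_{i,j})(u_i+u_j)^2,\tag{11}$$
where $x_{i,j}$ lies between $\gamma_i+\gamma_j$ and $\gamma_i+\gamma_j+u_i+u_j$.

Take $u_i=\sqrt{2/(\pi v)}\,\mathrm{sign}(g_i)$ on $H$ and $u_i=0$ elsewhere. Then $\langle g,u\rangle=2|H|/\pi+o_p(N)$. The sum in (11) is at most
$$\{1+o(1)\}\Big\{v\|u\|_2^2+\sigma'(2b)\Big(\sum_iu_i\Big)^2\Big\}=2|H|/\pi+o_p(N).$$
Since $\gamma+u\in B$ has at most one more block than $\gamma$,
$$2\{\hat\ell_{K(\gamma)+1}-\ell(\gamma)\}\ge2|H|/\pi-o_p(N).\tag{12}$$

*Case (i).* Let $p=\sigma(2b)$, and solve $\sum_{j\ne i}(t_i+t_j)=g_i$ by setting $t_i=\{g_i-\sum_jg_j/(2N-2)\}/(N-2)$. Bernstein's inequality and $\lambda/\log N\to\infty$ give $\max_i|t_i|=o_p(p)$. The numbers $p'_{i,j}=p+t_i+t_j$ have row sums $d_i$, so replacing $Y_{i,j}$ by $p'_{i,j}$ does not change $\ell$. Hence $\hat\ell_N-\ell(\gamma)$ is at most the sum of the Kullback–Leibler divergences of Bernoulli$(p'_{i,j})$ from Bernoulli$(p)$.

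We have $\sum_{i<j}(t_i+t_j)^2=\langle t,g\rangle\le\|g\|_2^2/(N-2)$ and $v=(N-1)p(1-p)$. Expanding the divergences to second order therefore gives $2\{\hat\ell_N-\ell(\gamma)\}\le N+o_p(N)$. Since $1-2/\pi<0.4$, (12) shows that, with probability tending to one,
$$2(\hat\ell_N-\hat\ell_2)\le0.4N,\qquad2(\hat\ell_N-\hat\ell_1)\le2N.\tag{13}$$

*Case (ii).* For $\gamma+u\in B$, (11) is at most $\langle g,u\rangle-c\lambda\|u\|_2^2$. Also $\|g\|_2^2=O_p(N\lambda)$. If $\gamma+u\in B_1$, then $\|u\|_2^2$ is of order $N$, so $\ell(\gamma)-\hat\ell_1\ge cN\lambda$ with probability tending to one.

If $\gamma+u$ maximizes $\ell$ over $B_2$, then (11) is nonnegative, and hence $\|u\|_2^2=O_p(N/\lambda)$. All but $O_p(N/\lambda)$ coordinates therefore satisfy $|u_i|<L/2$. As $\gamma+u$ takes at most two values, with probability tending to one we can write $u=u'+u''$, where $u'$ is constant on the blocks of $\gamma$, $u''$ has $O_p(N/\lambda)$ nonzero coordinates, and both have norm at most $3\|u\|_2$.

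The block sums of $g$ are $O_p(\sqrt{N\lambda})$, so $\langle g,u'\rangle=O_p(\sqrt N)$. Since $\sum_ig_i^4=O_p(N\lambda^2)$, Hölder's inequality gives $\langle g,u''\rangle=O_p(N\lambda^{-1/4})$. Thus $\hat\ell_2-\ell(\gamma)=o_p(N)$. Since $3/(2\pi)>0.45$, (12) shows that, with probability tending to one,
$$2(\hat\ell_3-\hat\ell_2)\ge0.45N,\qquad2(\hat\ell_3-\hat\ell_1)\ge3N.\tag{14}$$

Suppose finally that $\mathrm{pr}_\beta\{\widetilde K\ge3\}$ does not tend to zero in case (i). By (13), along a subsequence there are nonrandom integers $K_N\ge3$ with
$$\mathrm{pen}(K_N)-\mathrm{pen}(2)\le0.4N,\qquad\mathrm{pen}(K_N)-\mathrm{pen}(1)\le2N.$$
By (14), under $\beta^*$ the criterion prefers $K_N$ to both 1 and 2 with probability tending to one along this subsequence. This contradicts $\liminf\mathrm{pr}_{\beta^*}\{\widetilde K\le2\}>0$. □

## References

Chatterjee, S., Diaconis, P., Sly, A., 2011. Random graphs with a given degree sequence. The Annals of Applied Probability 21, 1400–1435.

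Chen, M., Kato, K., Leng, C., 2021. Analysis of networks via the sparse β-model. Journal of the Royal Statistical Society, Series B 83, 887–910.

Dacunha-Castelle, D., Gassiat, É., 1997. The estimation of the order of a mixture model. Bernoulli 3, 279–299.

Eli, S., Schweinberger, M., 2024. Non-asymptotic model selection for models of network data with parameter vectors of increasing dimension. Journal of Statistical Planning and Inference.

Gassiat, É., Naulet, Z., 2026. Minimax estimation of the order of separated Gaussian location mixtures. ArXiv:2612.04129.

Hartigan, J.A., 1978. Asymptotic distributions for clustering criteria. The Annals of Statistics 6, 117–131.

Heinrich, P., Kahn, J., 2018. Strong identifiability and optimal minimax rates for finite mixture estimation. The Annals of Statistics 46, 2844–2870.

Hoshino, T., 2022. A pairwise strategic network formation model with group heterogeneity: With an application to international travel. Network Science 10.

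Kania, L., Wasserman, L., Balakrishnan, S., 2025. Testing random effects for binomial data. ArXiv:2504.13977.

Lindsay, B.G., 1989. Moment matrices: Applications in mixtures. The Annals of Statistics 17, 722–740.

Montanari, A., 2008. Estimating random variables from random sparse observations. European Transactions on Telecommunications 19, 385–403.

Mukherjee, R., Mukherjee, S., Sen, S., 2018. Detection thresholds for the β-model on sparse graphs. The Annals of Statistics 46, 1288–1317.

Snijders, T.A.B., 1981. The degree variance: An index of graph heterogeneity. Social Networks 3, 163–174.

Vinayak, R.K., Kong, W., Valiant, G., Kakade, S., 2019. Maximum likelihood estimation for learning populations of parameters. Proceedings of the 36th International Conference on Machine Learning.

Wu, Y., Yang, P., 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. The Annals of Statistics 48, 1981–2007.

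Yan, T., Li, Y., Xu, J., Yang, Y., Zhu, J., 2023. Likelihood ratio tests in random graph models with increasing dimensions. ArXiv:2311.05806.
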